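\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Regret Analysis of\\ Bandit Learning on a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graph bandit problem, an agent walks on a known graph and collects
random rewards with unknown means at the nodes it visits. Zhang, Johansson
and Li showed that their algorithm \texttt{G-UCB} has regret
$O(\sqrt{|S|T\log T}+D|S|\log T)$ over $T$ steps on a graph with $|S|$
nodes and diameter $D$. We give a short, self-contained proof for the same
algorithm, with explicit constants. The idea is to divide the planner's
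costs by the largest upper confidence bound. This leaves the routes
unchanged, puts every cost in $[0,1]$, and still controls the regret. The
proof needs no finite-horizon planning theory and no summation of
confidence radii. One more paragraph improves their instance-dependent
bound, replacing the length of the longest cycle-free path by the diameter.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses among
arms with unknown reward distributions and tries to earn almost as much as
the best arm would give. A standard solution is to pull the arm with the
largest upper confidence bound (UCB). Its analysis is a brief counting
argument: an arm whose mean is $\Delta$ below the best is pulled
$O(\Delta^{-2}\log T)$ times in expectation~\cite{ACF}.

That argument breaks down when the arms are the nodes of a graph and the
agent must move along edges. A node known to be poor may still lie on the
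way to a promising one. For this \textit{graph bandit} problem, Zhang,
Johansson and Li~\cite{ZJL} proposed \texttt{G-UCB}, which travels to a
node of largest UCB along a cheapest path, with costs computed from the
UCBs. Their main theorem bounds its regret by
$O(\sqrt{|S|T\log T}+D|S|\log T)$. The difficulty is the travel: a
cheapest path can have far more than $D$ edges, and the costs are not
bounded by a constant. They handle it by proving that the planner is also
optimal for every sufficiently long finite horizon.

\textit{Contributions.}
We reprove this theorem (Theorem~\ref{thm:main}) with two changes of
method. \textbf{i)} We measure travel by the normalized cost
$w(s)=1-U(s)/\max U$, where $U$ is the UCB. A lemma of a few lines about
$w$ (Lemma~\ref{lem:plan}) replaces all of the finite-horizon theory.
\textbf{ii)} Since $w$ is nonnegative, steps can be charged one at a time.
While the confidence intervals hold, a step either is among the first
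$O(\Delta^{-2}\log T)$ visits to a node of gap $\Delta$, or has regret at
most $2w$. This restores the classical counting argument.
Remark~\ref{rem:compare} lists what is no longer needed. The same
reasoning strengthens the instance-dependent bound of~\cite{ZJL}
(Theorem~\ref{thm:gap}). The only results we use without proof are the
inequalities of Hoeffding and Cauchy--Schwarz.

\subsection{Related work}

\noindent\textbf{Graph bandits.}
The model, the algorithm and the bound~\eqref{eq:order} are
from~\cite{ZJL}, which contains the only earlier proof of that bound known
to us. We keep its distinction between clean and bad episodes and its
elementary observations on doubling. It also notes that a cheapest path
costs at most $D$ when costs lie in $[0,1]$; our normalization makes this
observation applicable to UCBs. Paschalidis, Zhang and Li~\cite{PZL} study
several agents. They avoid the travel difficulty by restricting the
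planner to paths of at most $D$ edges, so their analysis concerns a
different algorithm. For one agent their bound is
$O(\sqrt{|S|T}\log T+D|S|\log T)$.

\vspace{5pt}
\noindent\textbf{MAB.}
Our union bound over sample sizes and our count of visits follow Auer,
Cesa-Bianchi and Fischer~\cite{ACF}. Turning such a count into a gap-free
bound by Cauchy--Schwarz is standard, as is drawing all rewards in
advance; see~\cite{LS} for background.

\vspace{5pt}
\noindent\textbf{Reinforcement learning.}
Ending an episode when a count doubles, and paying about $D$ per episode,
are ideas familiar from UCRL2~\cite{JOA}. Discarding a confidence radius
that is small compared with the gap, at the price of a constant factor, is
a simple form of the clipping argument of Simchowitz and
Jamieson~\cite{SJ}. For general deterministic transitions, see the upper
bounds of Ortner~\cite{Ortner} and the lower bounds of Tranos and
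Proutiere~\cite{TP}.

\vspace{5pt}
\noindent\textbf{Other related work.}
Reverdy, Srivastava and Leonard~\cite{RSL} earlier analyzed a block
algorithm for Gaussian bandits with movement on a graph. Chakraborty et
al.~\cite{CRMC} study explore-then-commit algorithms on graphs that change
over time.

\vspace{5pt}
\textit{Notation:} We write $\log$ for the natural logarithm and
$\mathbf{1}\{F\}$ for the indicator of an event $F$.

\section{Problem formulation}

Let $G$ be a connected undirected graph on a node set $S$ with $|S|\geq2$.
Its diameter is $D$, so any two nodes are joined by a path of at most $D$
edges. In one step, the agent stays in place or moves to a neighbor, and
then receives one reward from the node it occupies. Rewards at $s$ lie in
$[0,1]$ and have an unknown distribution with mean $\mu_s$. Put
$\mu^*=\max_s\mu_s$ and $\Delta_s=\mu^*-\mu_s\in[0,1]$.

We draw the rewards in advance. Each node has an i.i.d.\ sequence,
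independent of the other sequences, and the $k$th visit reveals the $k$th
term. Let $\bar\mu_{s,k}$ be the average of the first $k$ terms at $s$.
Hoeffding's inequality~\cite{Hoeffding} states that for fixed $k\geq1$ and
$x>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\big(|\bar\mu_{s,k}-\mu_s|>x\big)\leq 2e^{-2kx^2}.
\end{equation}

As in~\cite{ZJL}, regret is counted over the $T$ steps that follow the
initialization of the algorithm. If these steps visit $s_1,\dots,s_T$ and
earn $r_1,\dots,r_T$, the regret is
\begin{equation}\label{eq:regret}
R(T):=\E\Big[T\mu^*-\sum_{t=1}^T r_t\Big]
=\E\Big[\sum_{t=1}^T\Delta_{s_t}\Big].
\end{equation}
The equality holds because $r_t$ has mean $\mu_{s_t}$ given $s_t$ and the
past.

\section{Offline Planning}

The planner of~\cite{ZJL} is given node values $U:S\to(0,\infty)$ with
maximum $U^*$. It charges $U^*-U(s)$ for entering $s$ and finds a cheapest
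path from the current node to a chosen maximizer of $U$. Ties may be
broken arbitrarily. The agent follows this path until it first stands on a
maximizer. We call the traversed part $v_0,\dots,v_h$ the \textit{route}
and $v_h$ its \textit{destination}; possibly $h=0$.

For the analysis only, define the \textit{normalized cost}
\begin{equation}\label{eq:w}
w(s):=1-\frac{U(s)}{U^*}\in[0,1].
\end{equation}
It vanishes exactly at the maximizers of $U$.

\begin{lemma}\label{lem:plan}
\textup{(a)} The route repeats no node, and $\sum_{i=1}^h w(v_i)\leq D$.

\textup{(b)} If $U^*\geq\mu^*$, then $\mu^*-U(s)\leq w(s)$ for all $s$.
\end{lemma}

\begin{proof}
(a) The planner's costs are a positive multiple of $w$, so its path is
also cheapest for $w$. Some path with the same endpoints has at most $D$
edges, and thus $w$-cost at most $D$. The same bound therefore holds for
the planned path and for its initial segment, the route. A repeated node
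would have to occur before $v_h$, where $w>0$, and deleting the resulting
cycle would give a cheaper path.

(b) Using $\mu^*\leq1$ and then $\mu^*\leq U^*$,
\[
\mu^*-w(s)\leq\mu^*(1-w(s))\leq U^*(1-w(s))=U(s).\qedhere
\]
\end{proof}

\section{Optimistic Graph Bandit Learning}

\subsection{The Algorithm}

Algorithm~\ref{alg} restates \texttt{G-UCB}. At the start of episode
$m\geq1$, let $N_m(s)$ be the number of rewards seen at $s$, and let
$t_m=\sum_sN_m(s)$ be the elapsed time. Both include the initialization.
The confidence radii and the UCBs are
\begin{equation}\label{eq:ucb}
\begin{aligned}
\rad_m(s)&=\sqrt{2\log(t_m)/N_m(s)},\\
U_m(s)&=\bar\mu_{s,N_m(s)}+\rad_m(s).
\end{aligned}
\end{equation}
(Our $N_m,U_m$ are written $n_{m-1},U_{m-1}$ in~\cite{ZJL}.) Since
$t_m\geq|S|\geq2$, we have $U_m>0$. Let $w_m$ be the normalized
cost~\eqref{eq:w} of $U_m$.

\begin{algorithm}[ht]
\caption{\texttt{G-UCB}~\cite{ZJL}}\label{alg}
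\begin{algorithmic}[1]
\STATE Collect $t_1$ rewards along a fixed walk that covers $S$. Then
start from an arbitrary node $s_0$.
\FOR{$m=1,2,\dots$}
\STATE Compute $U_m$ from~\eqref{eq:ucb}.
\STATE Follow the route for $U_m$ to its destination $d_m$, collecting a
reward at each step.
\STATE Stay at $d_m$ until its count reaches $2N_m(d_m)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The initialization suggested in~\cite{ZJL} joins the nodes in turn by
paths with the fewest edges, which gives $t_1\leq|S|^2$.

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
For every initialization and every $T\geq1$, with $\ell:=\log(t_1+T)$, the
regret of \textup{\texttt{G-UCB}} satisfies
\begin{equation}\label{eq:main}
R(T)\leq8\sqrt{|S|T\ell}+2D\big(1+|S|\log_2T\big)+4.
\end{equation}
In particular, if $T\geq2$ and $t_1$ is at most a fixed polynomial in
$|S|+T$, then
\begin{equation}\label{eq:order}
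R(T)=O\big(\sqrt{|S|T\log T}+D|S|\log T\big),
\end{equation}
which is $O(\sqrt{|S|T\log T})$ when $T\geq D^2|S|\log T$.
\end{theorem}

\textit{Proof Sketch:}
Episodes in which a confidence interval fails contain at most $4$ steps in
expectation. In every other episode, Lemma~\ref{lem:plan}(b) gives
$\Delta_s\leq w_m(s)+2\rad_m(s)$, so one of the two terms is at least
$\Delta_s/2$. If it is the radius, the step is among the first
$64\ell/\Delta_s^2$ visits to $s$, and such steps cost at most
$8\sqrt{|S|T\ell}$ in total. The remaining steps cost at most $2D$ per
episode by Lemma~\ref{lem:plan}(a), and there are at most $1+|S|\log_2T$
episodes. Appendix~\ref{app:main} gives the complete proof.

\begin{remark}[Comparison with the original proof]\label{rem:compare}
Charging the planner's own cost $U^*-U(s)$ loses a factor $\sqrt{\log T}$
in the travel term, because $U^*$ can be that large. The proof
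in~\cite{ZJL} works instead with $\mu^*-U(s)$, which takes both signs, and
compares walks of equal duration. This rests on the four lemmas, two
corollaries and three propositions of its Appendix~D. Lemma~\ref{lem:plan}
replaces all of them. Counting visits removes the sum of confidence radii,
and with it the inductive inequality from~\cite{JOA} (Appendix~C there).
We also stop exactly at step $T$ and never condition on a clean event. The
lemmas that bound the overshoot of the last episode and remove the
conditioning (Lemmas~2 and~4 there) are therefore unnecessary.
\end{remark}

\begin{remark}[Role of the initialization]
The conditions for~\eqref{eq:order} are implicit in~\cite{ZJL}: its bound
vanishes at $T=1$, and its proof treats $t_1+T$ as $O(T)$. Some condition
on $t_1$ is necessary. Take two nodes with constant rewards $1$ and $0$,
and an initialization that samples the second node once. Fix $T$ and let
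$t_1\to\infty$. Throughout the next $T$ steps, the UCB of the first node
tends to $1$, while that of the second is at least $\sqrt{2\log(t_1)/T}$.
Hence $R(T)=T$ for large $t_1$.
\end{remark}

The same accounting gives a bound in terms of the gaps.

\begin{theorem}[Instance-dependent bound]\label{thm:gap}
Suppose the best node $s^*$ is unique. For every initialization and every
$T\geq1$,
\[
R(T)\leq\sum_{s\neq s^*}\Big(\frac{64\ell}{\Delta_s}
+4D\log_2\frac{16\ell}{\Delta_s^2}\Big)+18D+4.
\]
\end{theorem}

Appendix~\ref{app:gap} contains the proof.

\begin{remark}
Let $\Delta=\min_{s\neq s^*}\Delta_s$, let $T\geq3$, and let $t_1$ be as
in~\eqref{eq:order}. Theorem~\ref{thm:gap}, together with $R(T)\leq|S|$
for $T\leq|S|$, bounds the regret by
\[
O\Big(D|S|\Big[\log\log T+\log\frac1\Delta\Big]
+\frac{|S|\log T}{\Delta}\Big).
\]
Theorem~2 of~\cite{ZJL} has $L-1$ in place of $D$, where $L\geq D$ is the
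length of the longest cycle-free path. On a square grid, $L=|S|-1$ whereas
$D<2\sqrt{|S|}$.
\end{remark}

\section{Conclusion and Future Work}

Once the planning costs are normalized, the analysis of \texttt{G-UCB}
reduces to the classical UCB count plus a charge of $2D$ for each change
of destination. This yields both the minimax bound and a sharper
instance-dependent bound. It would be interesting to know whether a
similar normalization can remove the restriction on path lengths in the
multi-agent algorithm of~\cite{PZL}.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Doubling.}
An episode doubles the count of its destination. By
Lemma~\ref{lem:plan}(a), it samples every other node at most once. All
counts are at least $1$, so
\begin{equation}\label{eq:double}
N_{m+1}(s)\leq2N_m(s)\quad\text{for all }s.
\end{equation}
Thus episode $m$ has between $1$ and $t_m$ steps. Let $M$ be the episode
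containing step $T$. Then $N_M(s)\leq N_1(s)+T-1\leq TN_1(s)$, so each
node is the destination of at most $\log_2T$ earlier episodes. Hence
$M\leq1+|S|\log_2T$.

Call episode $m$ \textit{clean} if
$|\bar\mu_{s,N_m(s)}-\mu_s|\leq\rad_m(s)$ for all $s$, and \textit{bad}
otherwise. We sort the $T$ steps into three kinds.

\vspace{5pt}
\noindent\textbf{Bad steps.}
Let $B$ count the steps that lie in bad episodes. For a fixed integer
$u\geq|S|$, let $F_u$ be the event that
$|\bar\mu_{s,k}-\mu_s|>\sqrt{2\log(u)/k}$ for some $s\in S$ and
$1\leq k\leq u$. By~\eqref{eq:hoeffding} and a union bound,
$\Pr(F_u)\leq2|S|u^{-3}$. At most one episode has $t_m=u$. It has at most
$u$ steps, and it can be bad only if $F_u$ occurs. So
$B\leq\sum_{u\geq|S|}u\,\mathbf{1}\{F_u\}$, and
\begin{equation}\label{eq:bad}
\E[B]\leq\sum_{u\geq|S|}\frac{2|S|}{u^2}\leq\frac{2|S|}{|S|-1}\leq4.
\end{equation}

\noindent\textbf{Exploration steps.}
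These are the steps, in a clean episode $m$, that visit a node $s$ with
$\Delta_s\leq4\rad_m(s)$. As $\log t_m\leq\ell$, this condition implies
$N_m(s)\Delta_s^2\leq32\ell$. Let $q_s$ count the exploration steps at
$s$. If the last one occurs in episode $m$, then $q_s\leq2N_m(s)$
by~\eqref{eq:double}. Therefore
\begin{equation}\label{eq:q}
q_s\Delta_s^2\leq64\ell\quad\text{for all }s.
\end{equation}

\noindent\textbf{Travel steps.}
These are all the other steps in clean episodes. In a clean episode,
$\mu_s\leq U_m(s)\leq\mu_s+2\rad_m(s)$ for all $s$. In particular
$\max_s U_m(s)\geq\mu^*$, so Lemma~\ref{lem:plan}(b) gives
\begin{equation}\label{eq:key}
\Delta_s\leq w_m(s)+2\rad_m(s).
\end{equation}
A travel step to $s$ has $2\rad_m(s)<\Delta_s/2$, and hence
$\Delta_s\leq2w_m(s)$. Since $w_m\geq0$ and $w_m(d_m)=0$,
Lemma~\ref{lem:plan}(a) shows that the gaps of the travel steps of one
episode sum to at most $2D$. They sum to $0$ if the agent does not move.

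\vspace{5pt}
\noindent\textbf{The total.}
Let $K\leq M$ count the episodes $m\leq M$ whose route has at least one
edge. Adding the three kinds of steps gives, for every outcome of the
rewards,
\begin{equation}\label{eq:total}
\sum_{t=1}^T\Delta_{s_t}\leq B+\sum_sq_s\Delta_s+2DK.
\end{equation}
By Cauchy--Schwarz, $\sum_sq_s\leq T$ and~\eqref{eq:q},
\[
\sum_sq_s\Delta_s
\leq\Big(\sum_sq_s\cdot\sum_sq_s\Delta_s^2\Big)^{1/2}
\leq8\sqrt{|S|T\ell}.
\]
Taking expectations in~\eqref{eq:total} and using~\eqref{eq:regret},
\eqref{eq:bad} and the bound on $M$ proves~\eqref{eq:main}.

For~\eqref{eq:order}, note that $\ell=O(\log T)$ if $T>|S|$, while
$R(T)\leq T\leq|S|$ otherwise. Finally, $T\geq D^2|S|\log T$ implies
$D|S|\log T\leq\sqrt{|S|T\log T}$.\qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We use~\eqref{eq:total} again. By~\eqref{eq:q},
$\sum_sq_s\Delta_s\leq\sum_{s\neq s^*}64\ell/\Delta_s$, so it remains to
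bound $K$. Let $W$ count the episodes $m\leq M$ with $d_m\neq s^*$. If the
route of an episode $m\geq2$ has an edge, then $d_{m-1}\neq d_m$, so one
of these two nodes is not $s^*$. Thus $K\leq1+2W$.

If a clean episode $m\leq M$ has destination $s\neq s^*$, then $w_m(s)=0$,
and~\eqref{eq:key} gives $N_m(s)\leq8\ell/\Delta_s^2$. The $j$th such
episode has $N_m(s)\geq2^{j-1}$, so $j\leq\log_2(16\ell/\Delta_s^2)$. At
most $B$ of the first $M$ episodes are bad, since each contains one of the
$T$ steps. By~\eqref{eq:bad},
\[
\E[K]\leq1+2\E[W]
\leq9+2\sum_{s\neq s^*}\log_2\frac{16\ell}{\Delta_s^2}.
\]
Taking expectations in~\eqref{eq:total} finishes the proof.\qed

\end{document}
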